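# ON THE COST OF CONVERGENCE OF THE FLOATING OPTIMAL SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilliland and Karunamuni (1988, *Ann. Inst. Statist. Math.*, **40**, 187–193) observed that the sample size of an asymptotically optimal empirical Bayes procedure may fail to converge at a prior for which two fixed sample sizes are optimal. We ask whether some other procedure converges, and at what cost. For every identifiable finite state component with bounded loss, almost sure convergence to the smallest optimal size is possible, and we find the best constant in the resulting maximum regret on the scale $(\log\log n/n)^{1/2}$. For testing a normal mean with linear loss, a second moment bound on the prior, small sampling cost and at most $m\ge2$ observations, the same requirement raises the maximum regret from $O(n^{-1/2}\log^3n)$ to $n^{-1/(2m)+o(1)}$. For a test of an interval hypothesis with zero-one loss, asymptotically optimal procedures exist, but each has a prior at which its sample size does not converge even in distribution.

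*Key words and phrases:* Empirical Bayes, floating optimal sample size, regret, law of the iterated logarithm.

## 1. Introduction

We use the framework of Gilliland and Karunamuni (1988), with the component restricted to fixed sample size rules. Given $\theta\in\Theta$, the observations are i.i.d. $P_\theta$. The statistician takes $k\in\{1,\ldots,m\}$ of them at cost $c$ each, and then incurs a terminal loss $L(\theta,a)$. For a prior $G\in\mathscr G$, let $r_k(G)$ be the infimum Bayes terminal risk with $k$ observations, and put

$$R_k=r_k+ck,\qquad R_F=\min_kR_k,\qquad \Gamma_k=R_k-R_F. \tag{1.1}$$

The set of optimal sizes is $\mathscr K(G)=\{k:\Gamma_k(G)=0\}$. Its smallest element is $n_G$ and its largest is $\bar n_G$. We call $G$ *tied* if $n_G<\bar n_G$. The marginal law of $k$ observations is $Q_G^k=\int P_\theta^k\,dG$. We use this notation for signed measures $G$ as well.

The component is repeated with $\theta_1,\theta_2,\ldots$ i.i.d. $G$. At stage $n$, a *procedure* uses the past data, and possibly randomization, to select $\boldsymbol d^n=(N_n,\delta^n)$, a sample size and a terminal rule. It then observes $\boldsymbol X_n=(X_{n1},\ldots,X_{nN_n})$. With $R(G,\boldsymbol d)$ denoting Bayes risk including sampling cost, the regret and the maximum regret are

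$$\rho_n(G)=E_GR(G,\boldsymbol d^n)-R_F(G),\qquad \rho_n^*=\sup_{G\in\mathscr G}\rho_n(G). \tag{1.2}$$

Note that $\rho_n(G)\ge E_G\Gamma_{N_n}(G)$. The procedure is asymptotically optimal (a.o.) if $\rho_n(G)\to0$ for all $G\in\mathscr G$.

The term "floating optimal sample size" is due to Laippala (1979, 1985). For finite $\Theta$, Gilliland and Karunamuni prove that the procedure which is Bayes against a consistent estimate of $G$ is a.o. Their bound gives $\rho_n^*=O(n^{-1/2})$ for the usual estimates. They also point out that $N_n$ can oscillate at a tied prior, and that the proof of Laippala's convergence theorem uses a condition which essentially removes such priors. This leaves open whether the exception can be avoided by a better procedure.

*Example 1.1 (Two normal means).* Their example has $P_\theta=N(\theta,1)$, $\theta=\pm1$, zero-one loss, $m=2$ and $c=.05$. Let $\pi$ be the prior mass at $1$ and put $\ell=\frac12\log\{(1-\pi)/\pi\}$. The Bayes test decides for $1$ when the sum of the observations is at least $\ell$. For $0<\pi<1/2$,

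$$r_k'(\pi)=P(|Z+\sqrt k|<\ell/\sqrt k),\qquad Z\sim N(0,1).$$

Thus $\Delta=R_1-R_2$ has positive derivative on $(0,1/2)$. It is negative at $.05$, since $r_1(\pi)\le\pi$. It is positive at $1/2$, since $\Phi(-1)-\Phi(-\sqrt2)>.05$. There are therefore exactly two ties, $\pi_0\in(.05,.5)$ and $1-\pi_0$, and $\Delta'\ne0$ at both.

Theorem 2.1 shows that for identifiable finite state components the exception can be avoided, and it gives the exact cost. Theorem 3.1 shows that with infinitely many states the cost can be a power of $n$, and that it can depend on whether ties are broken downward or upward. Theorem 4.1 shows that, after countably many states are added to Example 1.1, no procedure avoids the exception.

Karunamuni (1988) studies the convergence of the risk for linear loss tests with a sequential component. Adusumilli, Gu and Tao (2026) study empirical Bayes estimation after adaptive sampling, and You (2026) studies designs based on an estimated prior. We know of no earlier lower bound for the regret under a requirement that the sample size converge.

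The closest results come from other problems. Farrell (1964) proved an iterated logarithm lower bound for one-sided sequential tests, and Lemma 2.1(b) is an argument of that type; see also Kirichenko and Grünwald (2020). Cover (1973) and Hannan and Quinn (1979) use iterated logarithm thresholds to make only finitely many errors. Yang (2005) shows that consistent model selection conflicts with minimax rates. In those problems the experiment generating each observation is fixed. Here the selected size determines what is observed afterwards, and this accounts for the unequal constants in Section 2 and the change of exponent in Section 3. The use of Baire category in Section 4 follows Le Cam and Schwartz (1960) and Dembo and Peres (1994).

## 2. Finite state component

Put $\lambda_n=(2\log\log n/n)^{1/2}$. Definitions involving $n$ are meant for large $n$, and procedures are arbitrary at the first few stages. The letter $C$ denotes constants that do not depend on $n$. We begin with a lemma that holds for any component.

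LEMMA 2.1. *Fix a procedure, a prior $G$ and a size $k$, and let $q=P_G(N_n\to k)$. Let $G_n$ be priors such that $Q^m_{G_n}\to Q_G^m$ in total variation and $dQ^k_{G_n}/dQ_G^k=1+z_n$, where $z_n\ge-o(1)$ uniformly. Put $\chi_n^2=\int z_n^2\,dQ_G^k$.*

(a) *If $n\chi_n^2\to0$, then $\liminf P_{G_n}(N_n=k)\ge q$.*

(b) *If $\limsup\chi_n/\lambda_n<1$, then $\limsup P_{G_n}(N_n=k)\ge q$.*

PROOF. Fix an integer $a$ and let $T=\inf\{i>a:N_i\ne k\}$. Then $T$ is a stopping time in the experiment which supplies the random numbers of the procedure, $m$ observations at each of the first $a$ stages, and $k$ observations at each later stage. Let $\mathbb P$ be the law of this experiment under $G$. Let $\mathbb P_n$ be its law when the prior is changed to $G_n$ after stage $a$. The law of $T$ under $\mathbb P_n$ is within $o(1)$ of its law under $P_{G_n}$.

As $a\to\infty$, $\mathbb P(T=\infty)\to q$. It therefore suffices to prove

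$$\mathbb P_n(T>n)\ge\mathbb P(T=\infty)-o(1), \tag{2.1}$$

along a subsequence in case (b). On the first $i$ stages, the total variation distance between $\mathbb P_n$ and $\mathbb P$ is at most $\{(1+\chi_n^2)^i-1\}^{1/2}$. This proves (a).

For (b), the events $B_t=[(t-1)!<T\le t!]$ are disjoint, so $\mathbb P(B_t)\le1/t$ for infinitely many $t$. Take $n=t!$ for these $t$. Then $\log\log n\sim\log t$ and $(t-1)!\chi_n^2\to0$. Hence

$$\mathbb P_n(T>(t-1)!)\ge\mathbb P(T=\infty)-o(1).$$

Let $\Lambda$ be the log likelihood ratio of the first $n$ stages. For $z\ge-o(1)$,

$$(1+z)\log(1+z)\le z+(1+o(1))z^2/2,\qquad (1+z)\log^2(1+z)\le z^2.$$

So under $\mathbb P_n$, $\Lambda$ has mean at most $\gamma\log t$ for some $\gamma<1$, and variance $O(\log t)$. For $\gamma<\gamma'<1$,

$$\mathbb P_n(B_t)\le\mathbb P_n(\Lambda>\gamma'\log t)+t^{\gamma'}\mathbb P(B_t)\to0.$$

This gives (2.1). □

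For the rest of this section, $\Theta=\{0,\ldots,b\}$, $\mathscr G$ is the whole simplex, $L$ is bounded, and $G$ is identifiable from one observation. The functions $R_k$ and $R_F$ are then concave and Lipschitz. Let $\mathscr U_G$ be the closed cone $\{t(H-G):t\ge0,\ H\in\mathscr G\}$. For $k\in\mathscr K(G)$ and $u\in\mathscr U_G$ put

$$\dot\Gamma_k(G;u)=\lim_{t\downarrow0}\frac{\Gamma_k(G+tu)}t,\qquad I_k(G;u)=\int\Big(\frac{dQ_u^k}{dQ_G^k}\Big)^2dQ_G^k,$$

with $I_k=\infty$ if $Q_u^k$ is not absolutely continuous with respect to $Q_G^k$. Define

$$\kappa_k(G)=\sup\{\dot\Gamma_k(G;u):u\in\mathscr U_G,\ I_k(G;u)\le1\}. \tag{2.2}$$

This vanishes if $G$ is not tied.

Identifiability means that the $P_\theta$ are linearly independent. So there is a bounded vector statistic $\xi$ with $\int\xi\,dQ_u^1=u$ for all $u$. It follows that $\|u\|^2\le CI_k(G;u)$, and so $\kappa_k(G)$ is bounded uniformly in $G$.

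We call $\limsup_n\rho_n^*/\lambda_n$ the *price* of a procedure. A procedure with finite price is a.o. The procedure of Gilliland and Karunamuni, based on averages of $\xi$, has price zero.

THEOREM 2.1. *Suppose that $\Theta$ is finite, $L$ is bounded and the prior is identifiable from one observation.*

(i) *Among procedures with $N_n\to n_G$ a.s. for every $G$, the infimum of the price is $\sup_G\kappa_{n_G}(G)$. The same holds with $\bar n_G$ in place of $n_G$.*

(ii) *If $N_n$ converges a.s. for every $G$, possibly to a random limit, then the price is at least*

$$\sup_G\Big\{\sum_{k\in\mathscr K(G)}\frac1{\kappa_k(G)}\Big\}^{-1}, \tag{2.3}$$

*where $1/0=\infty$. When $m=2$, (2.3) is the infimum of the price among such procedures.*

PROOF. *Lower bounds.* Fix $G$, $k\in\mathscr K(G)$, $0<\gamma<1$ and $u\in\mathscr U_G$ with $I_k(G;u)\le1$. For large $n$, $G_n=G+\gamma\lambda_nu$ is a prior. In particular $dQ_u^k/dQ_G^k$ is bounded below, so Lemma 2.1(b) applies. We have $\rho_n^*\ge\Gamma_k(G_n)P_{G_n}(N_n=k)$ and $\Gamma_k(G_n)/\lambda_n\to\gamma\dot\Gamma_k(G;u)$. Hence

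$$\text{price}\ \ge\ P_G(N_n\to k)\,\kappa_k(G). \tag{2.4}$$

This gives the lower bound in (i). In (ii) we may assume that the price is finite. The limit of $N_n$ then lies in $\mathscr K(G)$, so the probabilities in (2.4) sum to one. This gives (2.3).

*Construction.* Let $\tilde G_n$ be the Euclidean projection on $\mathscr G$ of the average of $\xi(X_{i1})$, $i<n$. Uniformly in $G$, $E_G\|\tilde G_n-G\|=O(n^{-1/2})$. By the law of the iterated logarithm (LIL), there is a constant $B$, independent of $G$, such that a.s. for all large $n$

$$\|\tilde G_n-G\|\le B\lambda_n,\qquad \Gamma_k(\tilde G_n)\le B\lambda_n\quad\text{for }k\in\mathscr K(G). \tag{2.5}$$

For each $k$, let $f_0,\ldots,f_b$ be the densities of $P_0^k,\ldots,P_b^k$ with respect to their sum $\mu$. Choose $\psi_{k1},\psi_{k2},\ldots$ to be $L^2(\mu)$-dense among the functions of $(f_0,\ldots,f_b)$ that are bounded by one. Put

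$$Z_{nkr}(H)=\sum_{i<n:\,N_i=k}\Big\{\psi_{kr}(\boldsymbol X_i)-\int\psi_{kr}\,dQ_H^k\Big\}.$$

With $\epsilon_n=(\log\log n)^{-1/4}$, let $\mathscr D_n$ be the set of priors $H$ such that

$$\|H-\tilde G_n\|\le\epsilon_n\lambda_n,\qquad |Z_{nkr}(H)|\le\epsilon_nn\lambda_n\quad\text{for all }k\le m,\ r\le1/\epsilon_n.$$

Under $G$, $Z_{nkr}(G)$ is a martingale with variance at most $n$. By Chebyshev's inequality, each constraint fails at $H=G$ with probability $O(\epsilon_n^2)$. Thus $P_G(G\notin\mathscr D_n)=O(\epsilon_n)$, uniformly in $G$.

Given tolerances $w_1,\ldots,w_m>0$, say that $k$ is *vetoed* at stage $n$ if

$$\Gamma_k(\tilde G_n)>B\lambda_n\qquad\text{or}\qquad\Gamma_k(H)>w_k\lambda_n\ \text{ for some }H\in\mathscr D_n.$$

At each stage we name a candidate size, in a way specified below. We use the candidate unless it is vetoed, in which case we use $n_{\tilde G_n}$. The terminal rule is within $1/n$ of Bayes against $\tilde G_n$, which adds $O(n^{-1/2})$ to the regret.

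If the candidate is vetoed, then $\Gamma_{N_n}(G)\le C\|\tilde G_n-G\|$. If it is not, then $\Gamma_{N_n}(G)\le B\lambda_n+C\|\tilde G_n-G\|$, and also $\Gamma_{N_n}(G)\le w_{N_n}\lambda_n$ when $G\in\mathscr D_n$. Therefore, uniformly in $G$,

$$\rho_n(G)\le\sum_k\Gamma_k(G)\,P_G\big(N_n=k,\ \Gamma_k(G)\le w_k\lambda_n\big)+o(\lambda_n). \tag{2.6}$$

*Persistence.* Choose increasing integers $t_s$ with $\log\log t_s\ge s^3$. Doob's inequality gives

$$E_G\max_{t_s\le n\le st_s}\|\tilde G_n-G\|^2/\lambda_n^2\le Cs^{-2},$$

so these maxima tend to zero a.s. The samples taken at stages with $N_i=k$ form an initial segment of an i.i.d. $Q_G^k$ sequence, by optional skipping. Hence the LIL gives, a.s. for all $k$ and $r$,

$$\limsup_n|Z_{nkr}(G)|/(n\lambda_n)\le\operatorname{sd}_G(\psi_{kr}). \tag{2.7}$$

Fix a sample path with these properties and (2.5). We claim the following.

(P) *Let $k\in\mathscr K(G)$ and $w_k>\kappa_k(G)$. For all large $s$ and all $n\ge t_s$, if $N_i=k$ for $t_s\le i<n$, then $k$ is not vetoed at stage $n$.*

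Suppose that this fails for infinitely many $s$, at stages $n_s$. By (2.5), the vetoes are eventually caused by priors $H_s\in\mathscr D_{n_s}$, and $u_s=(H_s-G)/\lambda_{n_s}$ is bounded. Pass to a subsequence along which $u_s\to u\in\mathscr U_G$. Since $\Gamma_k$ is Lipschitz, $\dot\Gamma_k(G;u)\ge w_k$.

In particular $u\ne0$, which forces $n_s>st_s$ eventually. The number $M_s$ of stages before $n_s$ with size $k$ therefore satisfies $M_s/n_s\to1$. Now

$$Z_{n_skr}(G)-Z_{n_skr}(H_s)=M_s\lambda_{n_s}\int\psi_{kr}\,dQ_{u_s}^k.$$

By (2.7) and the definition of $\mathscr D_n$, the inequality $|\int\psi\,dQ_u^k|\le\operatorname{sd}_G(\psi)$ holds for every $\psi=\psi_{kr}$. By density and homogeneity it holds for every bounded function $\psi$ of $(f_0,\ldots,f_b)$. Consequently $Q_u^k$ has a density $z$ with respect to $Q_G^k$. Taking $\psi=z1\{|z|\le A\}$ and letting $A\to\infty$ gives $I_k(G;u)\le1$. Thus $w_k\le\kappa_k(G)$, a contradiction. This proves (P).

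*Upper bound in* (i). Let all tolerances equal some $w>\sup_G\kappa_{n_G}(G)$. Take as candidate the smallest $k$ with $\Gamma_k(\tilde G_n)\le n^{-1/4}$. By (2.5), the candidate is eventually $n_G$. By (P) and induction from a late $t_s$, $N_n=n_G$ eventually. By (2.6), the price is at most $w$. For $\bar n_G$, take the largest such $k$ and any $w>\sup_G\kappa_{\bar n_G}(G)$.

*Upper bound in* (ii). Let $m=2$ and let $w$ exceed (2.3). Draw one uniform variable $U$ at the outset, and put

$$w_1=w/U,\qquad w_2=w/(1-U).$$

For any $G$, at most one size $k$ has $\Gamma_k(G)>0$, and for this size $P(\Gamma_k(G)\le w_k\lambda_n)\le w\lambda_n/\Gamma_k(G)$. By (2.6), the price is at most $w$.

For every $G$ and $U$, some $k\in\mathscr K(G)$ has $w_k>\kappa_k(G)$. This is immediate if $G$ is not tied. At a tie, the contrary would give $1=U+(1-U)\ge w/\kappa_1+w/\kappa_2>1$.

Keep the candidate fixed on each interval $[t_{s-1},t_s)$. Change it at $t_s$ if and only if it was vetoed during that interval. If the candidate were vetoed infinitely often, the size $k$ just found would become the candidate at arbitrarily late $t_s$. By (P) it would then never be vetoed again. So the candidate is vetoed only finitely often, and $N_n$ converges. □

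In Example 1.1, $\kappa_k=\Delta'(\pi_0)/\sqrt{I_k}$ at both ties. Here $I_k$ is the Fisher information about $\pi$, at $\pi_0$, in a sample of size $k$. Convergence to the smaller size, to the larger size and to a random size thus have three different least prices,

$$\kappa_1>\kappa_2>\frac{\kappa_1\kappa_2}{\kappa_1+\kappa_2}>0.$$

In particular, no procedure for that example has both $\rho_n^*=O(n^{-1/2})$ and a.s. convergent sample sizes.

## 3. Normal mean with linear loss

Let $P_\theta=N(\theta,1)$, $\theta\in\mathbb R$, with $L(\theta,0)=\theta^+$ and $L(\theta,1)=\theta^-$. Let $\mathscr G=\{G:\int\theta^2dG\le2\}$. The posterior mean is nondecreasing in the sample mean, so Bayes tests are threshold tests. Hence $r_k(G)=\int\theta^+dG-W_k(G)$, where

$$W_k(G)=\sup_tv_k(G,t),\qquad v_k(G,t)=\int\theta\,\Phi(\sqrt k(\theta-t))\,dG. \tag{3.1}$$

The gaps $\Gamma_k$ depend on $G$ only through $W_1,\ldots,W_m$.

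The next lemma uses Fourier truncation, as in deconvolution (Carroll and Hall (1988), Fan (1991)). The oscillating perturbation in the lower bound below also comes from that literature. For the problem with a single observation, see Liang (2000).

LEMMA 3.1. *Let $j\le k\le m$ and $1\le M\le n$, with $n$ large. From $M$ independent draws from $Q_G^j$ one can construct an estimate of $W_k(G)$ and a test for sample size $k$ with the following property. For every $G\in\mathscr G$, with probability at least $1-n^{-4}$, both the estimation error and the excess risk of the test over $r_k(G)$ are at most $M^{-j/(2k)}\log^2n$.*

PROOF. The statement is trivial if $M\le\log^2n$, since $W_k$ and the risks are bounded. Otherwise put

$$F(y)=\frac12+\frac1\pi\int_0^{\sqrt{j\log M}}\frac{\sin\omega y}{\omega}\exp\Big\{\frac{\omega^2}2\Big(\frac1j-\frac1k\Big)\Big\}d\omega.$$

For the mean $Y$ of $j$ observations, Fourier inversion gives

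$$E_\theta F(Y-t)=\Phi(\sqrt k(\theta-t))+O(M^{-j/(2k)})$$

uniformly in $\theta$ and $t$. Also $|F|^2+|F'|^2\le CM^{1-j/k}\log n$, where for $F$ we use the second mean value theorem.

By integration by parts, $YF(Y-t)-F'(Y-t)/j$ has conditional mean $\theta E_\theta F(Y-t)$. It therefore estimates $v_k(G,t)$ with bias $O(M^{-j/(2k)})$ and variance $O(M^{1-j/k}\log n)$. Split the draws into $\lceil C\log n\rceil$ equal blocks, discarding any remainder, and take the median of the block means. By the inequalities of Chebyshev and Hoeffding, its error is $O(M^{-j/(2k)}\log n)$ with probability at least $1-n^{-7}$.

Apply this at each $t\in n^{-1}\mathbb Z\cap[-n,n]$, and use the largest estimate and its threshold. Restricting $t$ to this grid changes (3.1) by $O(1/n)$, because $v_k$ is Lipschitz in $t$ and $E\,|\theta|1\{|\bar X_k|>n\}=O(1/n)$. □

THEOREM 3.1. *For each $m\ge2$ there is $c_0>0$ such that the following hold for this component and this class $\mathscr G$ whenever $0<c<c_0$.*

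(i) *Every procedure with $N_n\to n_G$ a.s. for all $G\in\mathscr G$ has $\rho_n^*\ge n^{-1/(2m)-o(1)}$. Some such procedure has $\rho_n^*=O(n^{-1/(2m)}\log^3n)$.*

(ii) *Some procedure with $N_n\to\bar n_G$ a.s. for all $G\in\mathscr G$ has $\rho_n^*=O(n^{-1/2}\log^3n)$. The same rate is attained by a procedure with $N_n\to n_G$ in probability for all $G\in\mathscr G$.*

PROOF. *A tie between $1$ and $m$.* Let $H_\pi$ and $\ell$ be the two-point prior and the threshold of Example 1.1. With $S_k\sim N(k,k)$,

$$W_k(H_\pi)=\pi E\big(1-e^{2(\ell-S_k)}\big)^+.$$

This lies between $\pi(1-e^{-2})P(S_k>\ell+1)$ and $\pi P(S_k>\ell)$. Hence $W_k=o(W_m)$ as $\pi\to0$, for each $k<m$.

Put $A_k=(W_k-W_1)/(k-1)$. Then $A_m(H_\pi)\to0$ as $\pi\to0$, and on some interval $0<\pi\le\pi_1$ we have $A_m>0$ and $A_m>A_k$ for $1<k<m$. Take $c_0=A_m(H_{\pi_1})$. Given $c<c_0$, choose $\pi_2\in(0,\pi_1)$ with $A_m(H_{\pi_2})<c$.

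Fix $\sigma>0$. These strict inequalities persist on $[\pi_2,\pi_1]$ when $H_\pi$ is replaced by

$$G=(1-\eta)H_\pi+\eta N(0,\sigma^2)$$

with $\eta>0$ small. We also require $2\eta\sigma^2\le1$. By continuity, some $\pi$ gives $A_m(G)=c$, that is, $\mathscr K(G)=\{1,m\}$. This prior has mass on both sides of zero, so its Bayes threshold $t_0$ for size $m$ is finite.

*Lower bound in* (i). Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and let $\nu$ be the signed measure with density

$$\tfrac12\eta\,\phi_\sigma(\theta)\big\{\cos(\omega\theta+\varphi)-e^{-\omega^2\sigma^2/2}\cos\varphi\big\}.$$

It has total mass zero, and $G+\nu\in\mathscr G$.

Under the prior $N(0,\sigma^2)$, let $p_k$ be the density of $\bar X_k$. The posterior given $\bar X_k=y$ is $N(k\tau_ky,\tau_k)$, where $\tau_k=\sigma^2/(k\sigma^2+1)<\sigma^2$. It follows that

$$|dQ_\nu^k/dQ_G^k|\le e^{-\omega^2\tau_k/2} \tag{3.2}$$

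and that

$$\int\theta e^{i\omega\theta}\Phi(\sqrt k(\theta-t))\phi_\sigma(\theta)\,d\theta=e^{-\omega^2\tau_k/2}\int_t^\infty(k\tau_ky+i\omega\tau_k)e^{i\omega k\tau_ky}p_k(y)\,dy.$$

Integrate the term containing $i\omega\tau_k$ by parts. This shows that the last integral is bounded uniformly in $t$ and $\omega$. By the Riemann–Lebesgue lemma, its modulus tends to $p_k(t)/k$ as $\omega\to\infty$.

Thus $\sup_t|v_1(\nu,t)|\le Ce^{-\omega^2\tau_1/2}$. For large $\omega$, a suitable phase $\varphi$ gives $v_m(\nu,t_0)\ge C^{-1}e^{-\omega^2\tau_m/2}$. Since $\tau_m<\tau_1$,

$$\Gamma_1(G+\nu)\ge v_m(\nu,t_0)-\sup_t|v_1(\nu,t)|\ge(2C)^{-1}e^{-\omega^2\tau_m/2}.$$

Choose $\omega$ so that $e^{-\omega^2\tau_1/2}=n^{-1/2}/\log n$, and put $G_n=G+\nu$. By (3.2) and Lemma 2.1(a), $P_{G_n}(N_n=1)\to1$. Hence $\rho_n^*\ge n^{-\tau_m/(2\tau_1)-o(1)}$. This holds for every $\sigma$, and $\tau_m/\tau_1\to1/m$ as $\sigma\to\infty$.

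*Upper bound in* (i). Put $d_n=n^{-1/(2m)}\log^3n$, and apply Lemma 3.1 with $j=1$ to the past first observations. Except with probability $O(n^{-4})$, this gives estimates of all the $\Gamma_k$ with error at most $d_n$, and tests with excess risk at most $d_n$. Let $\hat{\mathscr K}_n$ consist of the sizes whose estimated gap is at most $2d_n$. On the same event,

$$\{k:\Gamma_k(G)\le d_n\}\subset\hat{\mathscr K}_n\subset\{k:\Gamma_k(G)\le3d_n\}. \tag{3.3}$$

By the Borel–Cantelli lemma, $\hat{\mathscr K}_n=\mathscr K(G)$ eventually a.s. The choice $N_n=\min\hat{\mathscr K}_n$ has the required properties.

*Proof of* (ii). Let $M_k$ be the number of stages $i<n$ with $N_i\ge k$. Apply Lemma 3.1 with $j=k$ to the first $k$ observations of those stages. This gives an estimate $\hat W_k$ and a test, with error bound $e_k=M_k^{-1/2}\log^2n$. If $M_k=0$, take $\hat W_k=0$, any test, and $e_k=\infty$.

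Call stage $n$ *good* if these error bounds and (3.3) hold. By optional skipping and a union bound over the values of $M_k$, stage $n$ is good with probability $1-O(n^{-3})$. Define

$$g_k=\Big[\max_j(\hat W_j-cj-e_j)-(\hat W_k-ck+e_k)\Big]^+.$$

At a good stage,

$$\Gamma_k-2e_k-2e_{n_G}\le g_k\le\Gamma_k. \tag{3.4}$$

Let $a_n=n^{-1/2}\log^3n$. Put $q_k=\min(1,a_n/g_k)$ for $k\in\hat{\mathscr K}_n$, and $q_k=0$ otherwise. (Sampling in inverse proportion to an estimated gap goes back to Abe and Long (1999).) Draw a new uniform variable $U_n$ and consider the set $\{k:U_n\le q_k\}$.

The first procedure takes the largest element of this set. The second takes the largest with probability $1/\log n$, using an independent coin, and the smallest otherwise. Both take size $1$ if the set is empty. Almost surely the set is eventually $\mathscr K(G)$, which proves the two convergence statements.

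It remains to bound the regret. All estimates that follow are uniform in $G$. Fix $k$ with $\Gamma_k\le3d_n$, and put $\gamma_k=\max(\Gamma_k,a_n)$ and $\alpha=4^{-2m}$. For large $n$ and $\alpha n/2\le i\le\alpha n$, we have $d_i\ge3d_n$ and $a_i\ge a_n$. At each such good stage $i$, (3.3) and (3.4) give $q_k\ge a_n/\gamma_k$.

If all these stages are good, $M_k$ is therefore at least the number of them at which $U_i\le a_n/\gamma_k$ and the largest element is called for. That number is a sum of independent indicators, and its mean is at least $C^{-1}na_n/(\gamma_k\log n)\ge\sqrt n$. By Chernoff's bound, with probability $1-O(n^{-2})$ stage $n$ is good and

$$e_k\le C(\gamma_ka_n/\log n)^{1/2}=o(\gamma_k)\qquad\text{for all }k\text{ with }\Gamma_k\le3d_n.$$

On this event, (3.4) gives $q_k\le2a_n/\gamma_k$ for $k\in\hat{\mathscr K}_n$. The conditional regret is then at most $\sum_{k\in\hat{\mathscr K}_n}q_k(\Gamma_k+e_k)=O(a_n)$. Off this event it is bounded. □

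## 4. Normal mean with zero-one loss

We return to $P_\theta=N(\theta,1)$, $m=2$ and $c=.05$. Let $\Theta$ be any compact subset of $\mathbb R$ containing

$$\{-2,-1,0\}\cup\{1/i:i\ge1\}\cup\{-2-1/i:i\ge1\}.$$

It may be this countable set itself, or an interval. Let $\mathscr G$ consist of all priors on $\Theta$. We test the hypothesis $\theta\in J$ with zero-one loss, where $J=(-\infty,0]$ or $J=[-2,0]$. On priors supported by $\{-1,1\}$, both problems reduce to Example 1.1.

THEOREM 4.1. *For both hypotheses, a.o. procedures exist. Moreover:*

(i) *If $J=(-\infty,0]$, no procedure has $N_n\to n_G$ in probability for all $G\in\mathscr G$. The same holds for $\bar n_G$.*

(ii) *If $J=[-2,0]$, then for every a.o. procedure there is $G\in\mathscr G$ such that*

$$\limsup_nP_G(N_n=1)=\limsup_nP_G(N_n=2)=1.$$

*Under this prior $N_n$ does not converge in distribution, and a.s. it takes both values infinitely often.*

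PROOF. *Existence.* Let $\hat G_n$ minimize, to within $1/n$, the Kolmogorov distance between $Q_H^1$, $H\in\mathscr G$, and the empirical distribution of the past first observations. Almost surely, the distance between $Q^1_{\hat G_n}$ and $Q_G^1$ is eventually at most $n^{-1/3}$. By compactness and identifiability, there is a deterministic positive sequence $b_n\to0$ which then bounds the Wasserstein distance between $\hat G_n$ and $G$.

In the risk, replace the indicator of $\theta\notin J$ by $h_n(\theta)=\min\{1,\operatorname{dist}(\theta,J)/\sqrt{b_n}\}$. Choose the size and the test which minimize this smoothed risk under $\hat G_n$. All power functions are Lipschitz with a common constant. So, uniformly over tests, the smoothed risk under $\hat G_n$ differs from the true risk under $G$ by at most

$$C\sqrt{b_n}+\int|h_n-1_{J^c}|\,dG.$$

This tends to zero because $J$ is closed. By bounded convergence the procedure is a.o.

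*Local behavior of the risks.* Every a.o. procedure, and every procedure with one of the convergence properties in (i), satisfies

$$P_G(N_n=k)\to1\qquad\text{whenever }\mathscr K(G)=\{k\}. \tag{4.1}$$

Fix a procedure with this property.

Consider *labelled priors* $H$ on $\Theta\times\{0,1\}$, where the label $a$ specifies the correct action. Ordinary priors are those with $a=1\{\theta\notin J\}$. The function $\Delta=R_1-R_2$ extends to labelled priors, and it is Lipschitz in the total variation norm $\|\cdot\|$.

Let $G_0$ be one of the two tied priors of Example 1.1. Its Bayes tests have power functions $\alpha_k(\theta)=\Phi(\sqrt k\,\theta-\ell/\sqrt k)$. The difference $\beta=\alpha_2-\alpha_1$ has the sign of $\theta+\ell/\sqrt2$. At $\pi_0$ we have $0<\ell<\frac12\log19<2\sqrt2$. Therefore

$$\beta(0)>0>\beta(-2)\ \text{ at }\pi_0,\qquad\qquad\beta(0)<0\ \text{ at }1-\pi_0. \tag{4.2}$$

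As $\|H-G_0\|\to0$, the Bayes tests for $H$ converge almost everywhere to those for $G_0$. By dominated convergence, their power functions converge uniformly on $\Theta$. The difference $r_k(H')-r_k(H)$ lies between the integrals, with respect to $H'-H$, of the risk functions of the Bayes tests for $H'$ and for $H$. Hence, as $H,H'\to G_0$,

$$\Delta(H')-\Delta(H)=\int(2a-1)\beta(\theta)\,d(H'-H)+o(\|H'-H\|). \tag{4.3}$$

This has two consequences in a small open ball $V$ about $G_0$.

First, transferring mass between $(-1,0)$ and $(1,1)$ changes $\Delta$ monotonically, at a rate bounded away from zero. Indeed, $\beta(1)+\beta(-1)$ is the nonzero derivative found in Example 1.1. So if $|\Delta(H)|$ is small relative to the distance from $H$ to the complement of $V$, a transfer of mass $O(|\Delta(H)|)$ produces a tie. We call this *rebalancing*.

Second, let $\vartheta$ be an endpoint of $J$ with $\beta(\vartheta)\ne0$. Changing the label of some mass at $\vartheta$ from $1$ to $0$ changes $\Delta$ by an amount with the sign of $-\beta(\vartheta)$. Starting from a tie, this leaves a unique optimal size $k(\vartheta)$, equal to $1$ if $\beta(\vartheta)>0$ and to $2$ if $\beta(\vartheta)<0$.

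*The category argument.* Let $\mathscr Z$ be the set of ordinary tied priors in $V$. It is a nonempty, relatively open subset of a closed set in a complete metric space, so it is a Baire space. For $r\ge1$ put

$$\mathscr O_r(\vartheta)=\{G\in\mathscr Z:P_G(N_n=k(\vartheta))>1-1/r\ \text{ for some }n\ge r\}.$$

For fixed $n$, the probability here is continuous in $Q_G^2$ in total variation. So $\mathscr O_r(\vartheta)$ is open in $\mathscr Z$. We show that it is dense.

Given $G\in\mathscr Z$ and a small $\epsilon>0$, mix $G$ with weight $1-\epsilon$ and an atom at $(\vartheta,1)$ with weight $\epsilon$. Rebalance to obtain a tied labelled prior $H$ with $\|H-G\|=O(\epsilon)$. Changing the label of the new atom to $0$ gives an ordinary prior $G^*$ with $\mathscr K(G^*)=\{k(\vartheta)\}$. By (4.1), there is $n\ge r$ such that

$$P_{G^*}(N_n=k(\vartheta))>1-1/r.$$

Now choose $\vartheta_i\in\Theta\setminus J$ with $\vartheta_i\to\vartheta$. Moving the new atom of $H$ to $(\vartheta_i,1)$ gives an ordinary prior $H_i$. Since $P_{\vartheta_i}\to P_\vartheta$ in total variation,

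$$\Delta(H_i)\to\Delta(H)=0,\qquad \|Q^2_{H_i}-Q^2_{G^*}\|\to0.$$

Rebalance $H_i$ to obtain $G_i\in\mathscr Z$. Then $\|G_i-G\|=O(\epsilon)$, and still $\|Q^2_{G_i}-Q^2_{G^*}\|\to0$. Thus $G_i\in\mathscr O_r(\vartheta)$ for large $i$, which proves density.

By Baire's theorem, $\limsup_nP_G(N_n=k(\vartheta))=1$ for all $G$ in a residual subset of $\mathscr Z$.

For (i), take $\vartheta=0$. By (4.2), the base prior $1-\pi_0$ gives $k(0)=2$, which rules out convergence to $n_G=1$. The base prior $\pi_0$ gives $k(0)=1$, which rules out convergence to $\bar n_G=2$.

For (ii), take the base prior $\pi_0$. Then $k(0)=1$ and $k(-2)=2$, and the two residual sets intersect. Finally, $P_G(N_n=k\text{ infinitely often})\ge\limsup_nP_G(N_n=k)=1$. □

For the components of Theorem 4.1, then, a condition that removes ties is needed in a convergence theorem for $N_n$ whatever procedure is used. Two quantitative questions remain open. We have shown that (2.3) is sharp only for $m=2$, and Theorem 3.1(i) determines the rate only up to a factor $n^{o(1)}$.
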